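# Sharp limits on the number of majorize-minimize line search iterations in the Liu–Storey conjugate gradient method

Claude

*Autonomous unpublished manuscript*

## Abstract

A majorize-minimize (MM) line search computes its step by minimizing $J$ successive tangent majorants of the criterion. The Liu–Storey conjugate gradient method, with a sign change that enforces descent, is known to converge with this line search for every fixed $J$, even on nonconvex criteria with a barrier. We ask what a large $J$ costs, and how fast the number $J_k$ of sub-iterations may grow with the iteration count $k$.

Consider criteria with bounded level sets and curvature between $-\Lambda$ and $M$, majorized by parabolas of curvature $M$, and let $R=1+\Lambda/M$. In dimension at least three, the worst-case number of iterations needed to reach a small gradient norm $\epsilon$ from an initial gap $\Delta$ is of exact order $R^{3J/2}\Delta/\epsilon^2$. In dimension at least two, a nondecreasing sequence $J_k$ guarantees that the gradient norms have lower limit zero if and only if $\sum_k R^{-3J_k/2}=\infty$. For a logarithmic barrier in dimension at least two, with the majorant of Chouzenoux, Moussaoui and Idier, an arbitrary sequence $J_k$ gives this guarantee for all $\Lambda$ and $M$ if and only if $\sum_k\rho^{J_k}=\infty$ for every $\rho\in(0,1)$.

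## 1. Problem Statement

The behaviour of a nonlinear conjugate gradient method on a nonconvex criterion depends on how its steps are chosen. The following results are the closest to our subject.

- *Exact line search.* The Liu–Storey (LS) method [8] then coincides with the Polak–Ribière method, and Powell [9] showed that its gradients can stay away from zero. Related counterexamples are given in [12] and, recently, in [6].
- *One closed-form step.* Convergence is proved in [10, 3] under a restriction on the step parameter.
- *A fixed number $J$ of MM sub-iterations.* Labat and Idier [7] proved that the gradient norms have lower limit zero for quadratic majorants. Chouzenoux, Moussaoui and Idier [4] extended this result to barrier criteria.
- *Complexity bounds.* These are available for restarted methods [2], and for exact line searches on strongly convex criteria [5].

The constants in the analysis of [4] grow exponentially with $J$. That report also notes that values of $J$ near one work best in practice. We ask whether the exponential loss is real, what its exact rate is, and how much it restricts a line search whose accuracy increases along the run. We know of no earlier treatment of these questions.

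### 1.1. The MM line search

Let $F=P+\mu B$, where $B$ is a barrier for an open polyhedron $\mathcal C\subset\mathbb R^n$. When $\mu=0$ we take $\mathcal C=\mathbb R^n$.

**Assumption 1.1.** *The set $\mathcal L_0=\{x\in\mathcal C: F(x)\le F(x_0)\}$ is compact, $F$ is differentiable on $\mathcal C$, and $\nabla F$ is $L$-Lipschitz on $\mathcal L_0$.*

Given a point $x\in\mathcal L_0$ and a unit descent direction $u$, put $f(t)=F(x+tu)$. Let $\bar t\le\infty$ be the distance to the boundary along $u$. The line search of [4] starts at $t^0=0$, and $t^{j+1}$ is the minimizer on $[0,\bar t)$ of

$$
h^j(t)=f(t^j)+(t-t^j)\dot f(t^j)+\frac{m^j}{2}(t-t^j)^2+\gamma^j\Big[(\bar t-t^j)\log\frac{\bar t-t^j}{\bar t-t}-t+t^j\Big]. \tag{1.1}
$$

The last term is absent when $\bar t=\infty$. The next assumption is that of [4, Section 2.1].

**Assumption 1.2.** *In every search, $m^j,\gamma^j\ge0$ and $h^j\ge f$ on $[0,\bar t)$. Moreover, $\nu_1\le m^j+\gamma^j/(\bar t-t^j)\le\nu_2$ for fixed constants $0<\nu_1\le\nu_2$.*

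For $\Lambda,M>0$, let $\mathcal F(\Lambda,M)$ be the class of $C^1$ functions on $\mathbb R^n$ such that $F+\frac\Lambda2\|\cdot\|^2$ and $\frac M2\|\cdot\|^2-F$ are convex. For such a criterion one can take $m^j=M$, and the search becomes

$$
t^{j+1}=t^j-\dot f(t^j)/M. \tag{1.2}
$$

### 1.2. The Liu–Storey method with a variable number of sub-iterations

We denote the unit search direction by $u_k$, and write

$$
g_k=\nabla F(x_k),\qquad y_k=g_{k+1}-g_k,\qquad \sigma_k=-g_k^Tu_k,\qquad e_k=-g_{k+1}^Tu_k .
$$

Thus $\sigma_k$ and $e_k$ are the downward slopes at the start and at the end of step $k$. We also put $\Delta_k=F(x_k)-F(x_{k+1})$ and $\Delta=F(x_0)-\min F$.

**Algorithm 1.** Given $x_0$ and positive integers $(J_k)$, set $u_0=-g_0/\|g_0\|$. For $k=0,1,\dots$:

1. Perform $J_k$ MM sub-iterations along $u_k$, and set $x_{k+1}=x_k+t^{J_k}u_k$.
2. Compute
$$c_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{\sigma_k}\,u_k. \tag{1.3}$$
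3. Set $u_{k+1}=\pm c_{k+1}/\|c_{k+1}\|$, with the sign that makes $\sigma_{k+1}>0$.

This is the LS case of [4, (3.32)–(3.35)], including its sign change. The LS formula does not depend on the length of the previous direction, so normalizing changes nothing. If $g_{k+1}^Tc_{k+1}=0$, we restart along $-g_{k+1}$. This never happens in our examples. A run that reaches a stationary point counts as convergent, so we assume $g_k\neq0$ throughout.

Section 2 proves upper bounds under Assumptions 1.1 and 1.2. Section 3 constructs slow trajectories. Section 4 combines the two into sharp results for the search (1.2), and Section 5 treats the logarithmic barrier.

## 2. Convergence analysis

Assumptions 1.1 and 1.2 hold throughout this section.

### 2.1. Properties of the sub-iterates

**Lemma 2.1.** *All sub-iterates lie in $\mathcal L_0$. There are constants $0<\underline\nu\le\bar\nu$, independent of $(J_k)$, such that $\delta^j=t^{j+1}-t^j$ satisfies*

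$$
\underline\nu|\delta^j|\le|\dot f(t^j)|\le\bar\nu|\delta^j|,\qquad f(t^j)-f(t^{j+1})\ge\tfrac12\underline\nu(\delta^j)^2 .
$$

*For the search (1.2), one can take $\underline\nu=\bar\nu=M$.*

*Proof.* Between $t^j$ and $t^{j+1}$, convexity of $h^j$ gives $f\le h^j\le f(t^j)$. This part of the line therefore lies in $\mathcal L_0$. The first sub-iteration decreases $f$ strictly, so $t^{j+1}>0$ for all $j$, and $\dot h^j(t^{j+1})=0$.

Put $Q=1+\operatorname{diam}\mathcal L_0/\operatorname{dist}(\mathcal L_0,\partial\mathcal C)$, with $Q=1$ if $\mathcal C=\mathbb R^n$. Between $t^j$ and $t^{j+1}$, the ratio $(\bar t-t^j)/(\bar t-t)$ lies in $[1/Q,Q]$. Hence

$$
\ddot h^j(t)=m^j+\gamma^j\frac{\bar t-t^j}{(\bar t-t)^2}\in[\nu_1Q^{-2},\nu_2Q^2].
$$

Integrating once and twice from $t^{j+1}$, and using $f(t^{j+1})\le h^j(t^{j+1})$, gives the claims. □

We fix a number $R>1$ such that, in all searches,

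$$
|\dot f(t^{j+1})|\le R\,|\dot f(t^j)|. \tag{2.1}
$$

By Lemma 2.1, $R=1+L/\underline\nu$ is always admissible. Put $\rho_k=R^{-J_k}$. In this section, $C$ denotes constants that depend only on $L,\underline\nu,\bar\nu$ and $R$.

**Lemma 2.2.** *For every $k$,*

$$
\sigma_k+|e_k|\le C\Delta_k^{1/2},\qquad |e_k|\le\sigma_k/\rho_k, \tag{2.2}
$$

$$
\|y_k\|\le C\min\Big\{\frac{\sigma_k}{\rho_k},\ (J_k\Delta_k)^{1/2},\ \Delta_k^{3/8}\Big(\frac{\sigma_k}{\rho_k}\Big)^{1/4}\Big\}. \tag{2.3}
$$

*Proof.* Lemma 2.1 gives $\sum_j(\delta^j)^2\le C\Delta_k$, $\sigma_k\le\bar\nu|\delta^0|$ and $|e_k|\le R\bar\nu|\delta^{J_k-1}|$. Together with (2.1), this proves (2.2).

Next, $\|y_k\|\le L\sum_{j<J_k}|\delta^j|$ and $|\delta^j|\le C\sigma_kR^j$. Summing gives the first bound in (2.3), and the Cauchy–Schwarz inequality gives the second. For the third, sum the inequalities $|\delta^j|\le C(\Delta_k^{1/2})^{3/4}(\sigma_kR^j)^{1/4}$. □

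### 2.2. Convergence for arbitrary majorants

Define $q_k=g_{k+1}^Ty_k/(\sigma_k\|g_{k+1}\|)$. By (2.3),

$$
1+|q_k|\le C/\rho_k. \tag{2.4}
$$

From (1.3), we have $\|c_{k+1}\|\le(1+|q_k|)\|g_{k+1}\|$ and $-g_{k+1}^Tc_{k+1}=\|g_{k+1}\|(\|g_{k+1}\|+q_ke_k)$. Therefore

$$
(1+|q_k|)\,\sigma_{k+1}\ge\big|\,\|g_{k+1}\|+q_ke_k\big|. \tag{2.5}
$$

This also holds after a restart, since the right side is then zero. With (2.2), it implies

$$
\frac{\|g_{k+1}\|}{1+|q_k|}\le\sigma_{k+1}+|e_k|\le C(\Delta_k+\Delta_{k+1})^{1/2}. \tag{2.6}
$$

**Theorem 2.1.** *Under Assumptions 1.1 and 1.2, for any sequence $(J_k)$,*

$$
\sum_{k\ge0}R^{-2J_k}\|g_{k+1}\|^2\le C\Delta .
$$

*In particular, $\liminf\|g_k\|=0$ if $\sum_kR^{-2J_k}=\infty$.*

*Proof.* Square (2.6), apply (2.4) and sum over $k$. □

For fixed $J$, the gradients are thus square summable. This strengthens the LS case of [4, Th. 3.6].

### 2.3. Convergence without overshoot

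**Assumption 2.1.** *For every $k$, $e_k\ge0$.*

This is inequality (3.36) of [4]. It holds for the search (1.2), as Section 4 shows, and for the barrier majorant of Section 5 [4, Lemmas 3.11 and 4.1].

Under this assumption the exponent $2$ improves to $3/2$. The reason is that the least productive iterations all reduce the gradient norm, and restoring that norm forces a larger decrease of $F$.

**Theorem 2.2.** *Let Assumptions 1.1, 1.2 and 2.1 hold, and let $(J_k)$ be nondecreasing. Then, for all $N\ge0$,*

$$
\min_{k\le N}\|g_k\|^2\le\frac{C\Delta}{1+\sum_{k\le N}R^{-3J_k/2}}.
$$

*Proof.* Put $\epsilon=\min_{k\le N}\|g_k\|$ and $A=\Delta/\epsilon^2$. Since $\sigma_0=\|g_0\|$, (2.2) gives

$$
1\le\|g_0\|^2/\epsilon^2\le CA. \tag{2.7}
$$

It is therefore enough to prove $\sum_{k\le N-2}\rho_k^{3/2}\le CA$. Define

$$
\kappa_k=\frac{\sigma_k}{\|g_k\|},\qquad b_k=\frac{\sigma_k}{\|g_{k+1}\|},\qquad r_k=q_kb_k=\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2},\qquad \bar r_k=\min(|r_k|,1).
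$$

From now on $0\le k\le N-2$. Put $a_k=(\Delta_k+\Delta_{k+1}+\Delta_{k+2})^{1/2}/\epsilon$, so that $\sum a_k^2\le3A$.

• *Bounding the next slope.* We claim that

$$
\kappa_{k+1}\le Ca_k(\bar r_{k+1}+a_k). \tag{2.8}
$$

By (2.2), both $\kappa_{k+1}$ and $b_{k+1}$ are at most $Ca_k$. This settles the case $|r_{k+1}|>1/2$. Otherwise, the identity $g_{k+2}^Tg_{k+1}=(1-r_{k+1})\|g_{k+2}\|^2$ gives $\|g_{k+1}\|\ge\|g_{k+2}\|/2$. Hence

$$
\kappa_{k+1}\le2b_{k+1}=2\,\frac{b_{k+1}+|r_{k+1}|}{1+|q_{k+1}|}.
$$

Since $1/(1+|q_{k+1}|)\le Ca_k$ by (2.6), the claim follows.

• *Bounding $\rho_k$.* Suppose that $|r_k|\le\rho_k/2$. Then (2.2) gives $|q_ke_k|\le\|g_{k+1}\|/2$, so $\rho_k\le C\kappa_{k+1}$ by (2.4) and (2.5). Moreover, (2.8) and $\kappa_{k+1}\le1$ give $\kappa_{k+1}\le C(\bar r_{k+1}+a_k^2)$. Whatever the size of $r_k$, we conclude that

$$
\rho_k\le C(|r_k|+\bar r_{k+1}+a_k^2). \tag{2.9}
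$$

• *Bounding positive values of $r_k$.* With $E_k=a_k^2\rho_k^{-1/2}$, we claim that

$$
\max(r_k,0)\le\tfrac14\bar r_{k+1}+CE_k. \tag{2.10}
$$

Let $r_k>0$. Then $q_k>0$, so Assumption 2.1, (2.5) and (2.4) give

$$
\kappa_{k+1}\ge\frac1{1+q_k}\ge\frac{\rho_k}{C}. \tag{2.11}
$$

The third bound in (2.3) gives $r_k^4\le Ca_k^3b_k/\rho_k$, that is, $r_k^3\le Ca_k^3/(q_k\rho_k)$. If $q_k\ge1$, it follows from (2.11) that

$$
r_k^3\le Ca_k^3\kappa_{k+1}/\rho_k .
$$

The same bound holds if $q_k<1$, because then $r_k\le b_k\le Ca_k$ and $\kappa_{k+1}\ge1/2$. Inserting (2.8), we obtain

$$
r_k^3\le CE_k^2(\bar r_{k+1}+a_k).
$$

If $\bar r_{k+1}\ge a_k$, Young's inequality gives (2.10). Otherwise, (2.8) and (2.11) give $\rho_k\le Ca_k^2$. Then $a_k\le CE_k$, and so $r_k\le CE_k$.

• *Summation.* Put $w_k=\rho_k^{1/2}$, a nonincreasing sequence bounded by one, and $v_k=\|y_k\|/\epsilon$. We have

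$$
\Big|\log\frac{\|g_{k+1}\|}{\|g_k\|}-r_k\Big|\le Cv_k^2 .
$$

For $v_k\le1/4$, this follows from $\|g_k\|^2=(1-2r_k)\|g_{k+1}\|^2+\|y_k\|^2$ and $|r_k|\le v_k$. For $v_k>1/4$, it holds because both terms on the left have modulus at most $v_k$.

By (2.3), $w_kv_k^2\le Cw_kJ_ka_k^2\le Ca_k^2$. Since $\log(\|g_i\|/\epsilon)\ge0$ for $i\le N$, summation by parts and (2.7) yield

$$
-\sum w_kr_k\le\log(\|g_0\|/\epsilon)+CA\le CA .
$$

Let $T=\sum w_k|r_k|$. Since $\bar r_{k+1}\le1$ and the differences $w_k-w_{k+1}$ telescope, $\sum w_k\bar r_{k+1}\le T+1$. By (2.10),

$$
T=2\sum w_k\max(r_k,0)-\sum w_kr_k\le\tfrac12(T+1)+CA .
$$

Thus $T\le CA$. Multiplying (2.9) by $w_k$ and summing completes the proof. □

## 3. Construction of slow trajectories

As in Powell's examples [9], we choose the iterates and gradients first and the criterion afterwards. Spiralling iterates already appear in [12], and the use of exact interpolation conditions for worst-case analysis comes from [11]. Here each step must, in addition, be produced by exactly $J_k$ sub-iterations.

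### 3.1. From a polygonal path to a criterion

A function *interpolates* a triple $(x,F,g)$ if it has value $F$ and gradient $g$ at $x$. Two triples $(x,F,g)$ and $(x',F',g')$ are *$C$-compatible* if

$$
\|g-g'\|\le C\|x-x'\|,\qquad|F'-F-g^T(x'-x)|\le C\|x-x'\|^2,
$$

and the same holds with their roles exchanged.

**Lemma 3.1.** *A set of triples is interpolated by a member of $\mathcal F(\Lambda,M)$ as soon as each pair of them is. A $C$-compatible pair is so interpolated if $\Lambda=(R-1)M$ and $M$ is large enough in terms of $R$ and $C$.*

*Proof.* We use the extension theorem of [1] (see [11] for finite sets). An arbitrary set of triples is interpolated by a convex function with $L'$-Lipschitz gradient if and only if every ordered pair satisfies

$$
F'\ge F+g^T(x'-x)+\|g'-g\|^2/(2L').
$$

Apply it with $L'=\Lambda+M$, after adding $\frac\Lambda2\|x\|^2$ to the data. This proves the first claim. For a $C$-compatible pair, it suffices that $\Lambda/2-C\ge(\Lambda+C)^2/(2\Lambda+2M)$, which holds for large $M$. □

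**Definition 1.** Consider a finite or infinite sequence of triples $(x_k,F_k,g_k)$, indexed from some $K\ge0$. Write $x_{k+1}=x_k+\ell_ku_k$ with $\ell_k>0$ and $\|u_k\|=1$, and put $S_k=[x_k,x_{k+1}]$. Define $y_k,\sigma_k,e_k,c_{k+1}$ as in Section 1.2. The sequence is a *skeleton* with constant $C_0\ge1$ if the following conditions hold.

- **(S1)** $g_K$ is a negative multiple of $u_K$. For each $k$, $\sigma_k>0$, $c_{k+1}$ is a nonzero multiple of $u_{k+1}$, and $u_k^Tu_{k+1}\ge0$.
- **(S2)** $\sigma_k\le C_0\ell_k$, $\ 0\le e_k\le C_0\ell_k$, and $\ell_k^2/C_0\le F_k-F_{k+1}\le C_0\ell_k^2$.
- **(S3)** $1/C_0\le\ell_{k+1}/\ell_k\le C_0$, and $\operatorname{dist}(S_k,S_l)\ge\max(\ell_k,\ell_l)/C_0$ when $|k-l|\ge2$.
- **(S4)** Any two of the triples are $C_0$-compatible.
- **(S5)** For some vector $w$, the numbers $\ell_k$, $\|g_k\|$, $\|w\|$ and $|F_k-w^Tx_k|$ are all at most $C_0$.

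**Lemma 3.2.** *Let $R>1$ and $C_0\ge1$. Let $M$ be large enough in terms of $R$ and $C_0$, and put $\Lambda=(R-1)M$. There is a constant $C_1=C_1(R,C_0,M)$ such that the following holds for every skeleton with constant $C_0$ in a ball $\|x\|\le\varrho$, where $\varrho\ge1$.*

*(a) Suppose that $R^{J_k}\sigma_k\ge C_1\ell_k$ for all its steps. Then there are a coercive $F\in\mathcal F(\Lambda,M)$ that interpolates the skeleton, and a starting point from which Algorithm 1 with the search (1.2) follows the skeleton from iteration $K$ on. Moreover, $F(x_K)-\min F\le C_1\varrho$.*

*(b) The same conclusion holds for a search of the form $t^{j+1}=t^j+s/\omega$, with $s=-\dot f(t^j)$, under the following conditions. Every step satisfies*

$$
e_k\ge\ell_k/C_0,\qquad\Big(\frac{1+R}2\Big)^{J_k}\sigma_k\ge C_1\ell_k .
$$

*On the line containing $S_k$, $\omega\in[M,2M]$ is a given continuous function of the origin of the search, of $t^j$ and of $s$. This is required only for points within distance $\ell_k$ of $S_k$ and for $0\le s\le M\ell_k$.*

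*Proof.* Constants denoted by $C$ depend only on $C_0$.

• *Slope along a segment.* Put $b=1/(8C_0^2)$. Fix three Lipschitz functions on $\mathbb R$:

- $\chi$ takes values in $[0,1]$, equals $1$ outside $(b,1-b)$, and vanishes on $[2b,1-2b]$;
- $\chi_1$ takes values in $[0,1]$, vanishes on $(-\infty,b]$, and equals $1$ on $[1-b,\infty)$;
- $\chi_2$ takes values in $[-1,1]$, is supported in $[1/4,3/4]$, has integral zero, and attains $-1$.

Fix $k$ and write $\ell=\ell_k$. For $\tau\in[0,1]$ and $z\in[1/(2C_0),2C_0]$, define

$$
p_\tau=C_0\chi+z(1-\chi)(1+\tau\chi_2),
$$

$$
s_\tau(t)=\min\{\sigma_k+\Lambda t,\ \ \ell\,p_\tau(t/\ell),\ \ e_k+M(\ell-t)\} \tag{3.1}
$$

on the interval $[-\sigma_k/\Lambda,\ \ell+e_k/M]$. This function will be the downward slope along $S_k$.

We have $0\le p_\tau\le4C_0$. For large $M$, the middle term of (3.1) is therefore the minimum on $[b\ell/2,\ell-b\ell/2]$. Also $s_\tau(0)=\sigma_k$, $s_\tau(\ell)=e_k$, and $\dot s_\tau\ge-M$ almost everywhere. Furthermore,

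$$
\int_0^\ell s_\tau=\ell^2\Big(I+z\int_0^1(1-\chi)\Big),
$$

where $I\in[0,1/(2C_0)]$ depends on neither $z$ nor $\tau$, and the last integral lies in $[1/2,1]$. By (S2), we can choose $z$ so that $\int_0^\ell s_\tau=F_k-F_{k+1}$ for all $\tau$.

• *Matching the number of sub-iterations.* Run the search from $t^0=0$ with $-\dot f=s_\tau$. The sub-iterates are nondecreasing. They cannot pass a zero of $s_\tau$, because $\dot s_\tau\ge-M$ and each increment is at most $s_\tau/M$. In particular they stay in the interval of definition, and $t^{J_k}<\ell$ when $\tau=1$.

Now take $\tau=0$, in case (a). Consider a sub-iteration that starts before $\ell$, and distinguish which term of (3.1) is the minimum.

- If it is the first, $\sigma_k+\Lambda t^j$ is multiplied by $R$. This happens at most $1+\log_R(4C_0\ell/\sigma_k)$ times.
- If it is the second, $t^j$ increases by at least $\ell/(2C_0M)$. This happens at most $1+2C_0M$ times.
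- If it is the third, $t^{j+1}\ge\ell$.

Hence $t^{J_k}\ge\ell$ if $C_1$ is large enough. In case (b), the factor in the first alternative is at least $(1+R)/2$, and the other two alternatives advance by at least $\ell/(4C_0M)$. The conclusion is the same.

By continuity, some $\tau$ gives $t^{J_k}=\ell$. We fix this value, separately for each $k$.

• *The data.* At $x_k+tu_k$, for $0\le t\le\ell_k$, prescribe the value and the gradient

$$
F_k-\int_0^ts_\tau,\qquad -s_\tau(t)u_k+(\mathrm{Id}-u_ku_k^T)\big(g_k+\chi_1(t/\ell_k)y_k\big).
$$

These agree with the skeleton at both ends. For $k=K$, use the same formulas on $[-\sigma_K/\Lambda,0]$ as well, and regard this short extension as part of $S_K$. On $S_k$, the data differ from those of the affine function $F_k+g_k^T(x-x_k)$ by at most $C\ell_k^2$ in value and $C\ell_k$ in gradient.

At all points at distance at least $1$ from the path, prescribe the value and gradient of

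$$
W(x)=w^Tx+2C_0H(\|x\|-\varrho),\qquad H(r)=\int_0^{\max(r,0)}\min(r',1)\,dr' .
$$

This function is coercive and at least $-C\varrho$. Its gradient is bounded by $C$ and is $C$-Lipschitz.

• *Interpolation.* By Lemma 3.1, it suffices to check pairs of points. There are four cases.

(i) Both points lie in the union of the first $b\ell_k$ units of $S_k$ and the last $b\ell_{k-1}$ units of $S_{k-1}$. Since $u_{k-1}^Tu_k\ge0$, the data there are interpolated by

$$
F_k+g_k^T(x-x_k)-U\big(u_k^T(x-x_k)\big)+V\big(u_{k-1}^T(x_k-x)\big).
$$

Here $U$ and $V$ vanish on $(-\infty,0]$, and for $t\ge0$,

$$
\dot U(t)=\min(\Lambda t,\,C_0\ell_k-\sigma_k),\qquad \dot V(t)=\min(Mt,\,C_0\ell_{k-1}-e_{k-1}).
$$

This function belongs to $\mathcal F(\Lambda,M)$. For $k=K$, we include the backward extension in this case, omit $V$, and put $\dot U(t)=\Lambda t$ for $t<0$.

(ii) Both points lie on one segment $S_k$, with $t/\ell_k\in[b/2,1-b/2]$. The prescribed gradient is $C$-Lipschitz there, so the pair is $C$-compatible.

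(iii) The points lie on $S_k$ and $S_l$, and neither (i) nor (ii) applies. By (S3) and the angle condition in (S1), their distance is at least $\max(\ell_k,\ell_l)/C$. Comparison with the triples at $x_k$ and $x_l$, together with (S4), shows that the pair is $C$-compatible.

(iv) At least one point carries the data of $W$. If both do, the pair is $C$-compatible. If only one does, their distance is at least $1$. The pair is again $C$-compatible, because all gradients are bounded and, by (S5), the values on the path are within $C$ of $W$.

For large $M$, we obtain an interpolant $F\in\mathcal F(\Lambda,M)$. Every point either carries the data of $W$ or is within distance $1$ of the path. So $|F-W|$ is bounded in terms of $R$, $C_0$ and $M$. This gives coercivity and the bound on $F(x_K)-\min F$.

• *The first $K$ iterations.* On the backward extension of $S_K$, the gradient is parallel to $u_K$. Formula (1.3) then gives $c_{k+1}=(e_k^2/\sigma_k)u_K$, so the direction does not change.

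Perform $K$ successive searches along $u_K$ with slope $s_\tau$, starting from an abscissa in $[-\sigma_K/\Lambda,0]$. The final abscissa depends continuously on the initial one. It is negative when we start at the left endpoint, where the slope vanishes, and nonnegative when we start at $0$. Some starting point therefore leads exactly to $x_K$, without leaving the extension. From there, (S1) and the choice of the parameters $\tau$ show by induction that the algorithm follows the skeleton. □

### 3.2. The Liu–Storey recurrence in the plane

**Lemma 3.3.** *In $\mathbb R^2$, let $u_{k+1}$ be $u_k$ rotated by $\theta_k$, where $0<|\theta_k|<\pi/2$. Let $g_k$ have norm $G_k>0$ and the direction of $u_k$ rotated by $\pi/2+\psi_k$, where $0<\psi_k\le\pi/2$. Then*

$$
\sigma_k=G_k\sin\psi_k,\qquad e_k=G_{k+1}\sin(\psi_{k+1}+\theta_k).
$$

*Moreover, $c_{k+1}$ is a nonzero multiple of $u_{k+1}$ provided that*

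$$
\frac{G_{k+1}}{G_k}=\cos(\psi_{k+1}+\theta_k)\,(\cos\psi_k-\sin\psi_k\cot\theta_k). \tag{3.2}
$$

*Proof.* In the positively oriented orthonormal basis starting with $u_k$, write $g_k=(-\sigma,\gamma)$ and $g_{k+1}=(-e,\gamma')$. The formulas for $\sigma_k$ and $e_k$ are immediate. Equation (3.2) says that $G_{k+1}^2=\gamma'(\gamma-\sigma\cot\theta_k)$, so $\gamma'\ne0$. By (1.3),

$$
c_{k+1}=\Big(\frac{G_{k+1}^2-\gamma\gamma'}{\sigma},\,-\gamma'\Big)=-\frac{\gamma'}{\sin\theta_k}\,u_{k+1}.\qquad\square
$$

### 3.3. Spirals and arcs

We build paths that start at $(1,0)$ in the direction $(0,1)$, with gradient norm $1$, and wind counterclockwise. We put $F_k=-\|x_k\|$ and define the gradient norms by (3.2).

Let $\varphi_k$ be the polar angle swept by $S_k$. Let $\alpha_k$ be the angle by which $u_k$ points outward from the tangent to the circle through $x_k$ centred at the origin. Then

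$$
\alpha_{k+1}=\alpha_k+\varphi_k-\theta_k,\qquad\frac{\|x_{k+1}\|}{\|x_k\|}=\frac{\cos\alpha_k}{\cos(\alpha_k+\varphi_k)}. \tag{3.3}
$$

Fix a sufficiently small power of two $\bar\eta\le1/8$. We use the three types of steps in Table 1, with $s,\eta\le\bar\eta$ and $\lambda\in[5,6]$. In every sequence below, $\psi_{k+1}=O(\varphi_k^2)$, and the last column follows from (3.2).

| Step | $\psi_k$ | $\theta_k$ | $\alpha_k$ | $\varphi_k$ | $\log(G_{k+1}/G_k)$ |
|---|---|---|---|---|---|
| ordinary, of size $s$ | $s^2$ | $s$ | $0$ | $s$ | $-s+O(s^2)$ |
| charging | $\lambda\eta^3$ | $-\eta^2$ | $0$ | $\eta$ | $\lambda\eta+O(\eta^2)$ |
| return | $\eta^2$ | $2\eta$ | $\eta+\eta^2$ | $\eta-\eta^2$ | $-\eta/2+O(\eta^2)$ |

*Table 1: The three types of steps.*

Let $\eta\le\bar\eta$ be a power of two. A *cycle* of parameter $\eta$ consists, in this order, of:

1. ordinary steps of sizes $\eta,\eta/2,\dots,2\eta^2$;
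2. $1/\eta$ ordinary steps of size $\eta^2$;
3. ordinary steps of sizes $2\eta^2,\dots,\eta/2,\eta$;
4. one charging step and one return step.

This order is consistent with (3.3). The sizes of the ordinary steps add up to $5\eta-4\eta^2$, and their squares add up to $O(\eta^2)$. Over a cycle, $\log G_k$ therefore changes by $(\lambda-11/2)\eta+O(\eta^2)$. By the intermediate value theorem, we can choose $\lambda\in[5,6]$ in each cycle so that the change is exactly zero.

A *block* of parameter $\eta$ is a succession of $1/\eta$ such cycles. It has at least $\eta^{-2}$ steps and sweeps the angle $7-5\eta$. We consider two kinds of paths.

- A *spiral* is a succession of blocks whose parameters satisfy
$$\eta_0=\bar\eta,\qquad\eta_i\le\bar\eta,\qquad\eta_{i+1}/\eta_i\in\{\tfrac12,1,2\},\qquad\sum\eta_i\le1 .$$
A finite spiral must end with a block of parameter $\bar\eta$, and we put $\psi=\bar\eta^2$ at its last point.
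- An *arc* is an infinite succession of ordinary steps. Their sizes start at $\bar\eta$, never exceed $\bar\eta$, have consecutive ratios in $[1/2,2]$, and have sum at most $1$.

Each path is preceded by two *entry steps* of length $1/4$, with

$$
(\psi,\theta)=(\pi/2,-\vartheta)\quad\text{and then}\quad(\psi,\theta)=(2\vartheta,\pi/3).
$$

As $\vartheta$ runs through $(0,\pi/6)$, the product of their two ratios (3.2) goes from $+\infty$ to $0$. We fix $\vartheta$ so that the very first gradient has norm $G_*=\frac12\cos(\bar\eta^2)$. The entry steps lie in the open unit disc, apart from their endpoint $(1,0)$. Their initial points receive the values $1$ and $0$.

**Property 3.1.** *There is an absolute constant $C_0$ such that every spiral and every arc, with its entry steps, is a skeleton with constant $C_0$, and satisfies $\|x_k\|\le C_0$ and $\|g_k\|\ge1/C_0$. Moreover:*

- *in a block of parameter $\eta$, $\ \sigma_k/\ell_k\ge\eta^2/C_0$;*
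- *for a step of size $s$ in an arc, $\ \sigma_k/\ell_k\ge s/C_0$ and $e_k/\ell_k\ge1/C_0$;*
- *for an entry step, both ratios are at least $1/C_0$.*

*Proof.* All implied constants are absolute. Condition (S1) follows from Lemma 3.3. For the other conditions, we first leave the entry steps aside.

• *Single steps.* By (3.3), $\log(\|x_{k+1}\|/\|x_k\|)\asymp\varphi_k^2$. The sum of the $\varphi_k^2$ is of order $\eta^2$ over a cycle, and of order $\eta$ over a block. The radius is thus bounded on spirals as on arcs, and it increases along the path. Hence

$$
\ell_k\asymp\varphi_k\asymp\varphi_{k+1},\qquad F_k-F_{k+1}\asymp\varphi_k^2 .
$$

We have $G_k=1+O(\eta)$ in a cycle, and $G_k\asymp1$ on an arc. Also $\|y_k\|=O(\varphi_k)$ and $0\le\psi_{k+1}+\theta_k=O(\varphi_k)$. With Table 1, these facts give (S2), (S5) with $w=0$, and the stated lower bounds.

• *Pairs separated by a swept angle $\Phi\le\pi$.* Two such points of the path are at distance at least $2\Phi/\pi$. If they lie on $S_k$ and $S_l$ with $l\ge k+2$, then $\Phi\ge\max(\varphi_{k+1},\varphi_{l-1})$. This gives the bound in (S3).

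If the points are $x_k$ and $x_l$ with $k<l$, then $\|g_k-g_l\|=O(\Phi)$ and $|F_k-F_l|=O(\Phi^2)$. Also

$$
|g_k^T(x_l-x_k)|\le\sum_{k\le i<l}\ell_i\big(\sigma_i+\|g_k-g_i\|\big)=O(\Phi^2),
$$

and likewise with $g_l$ in place of $g_k$. This gives (S4).

• *Pairs separated by a swept angle $\Phi>\pi$.* This case occurs only on a spiral. Let $\eta$ be the larger of the parameters at the two points.

Consider the radian of the connecting path that is adjacent to the point with parameter $\eta$. It meets at most two blocks, so it contains a number of order $1/\eta$ of complete cycles with parameters in $[\eta/2,2\eta]$. The radii of the two points therefore differ by at least a constant times $\eta$. This gives the bound in (S3).

In a cycle of parameter $\eta'$, we have $g_k=-x_k/\|x_k\|+O(\eta')$ and $F_k=-\|x_k\|$. Outside the unit disc, $-\|x\|$ coincides with a function that has a Lipschitz gradient on $\mathbb R^2$. Since the two points are at distance at least a constant times $\eta$, (S4) follows.

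• *Entry steps.* They are fixed, and their initial and final slopes are positive. Each is at a distance bounded below from all nonadjacent segments, and their initial points are at a distance bounded below from the other vertices. Including them only enlarges $C_0$. □

## 4. The quadratic majorant case

In this section $F\in\mathcal F(\Lambda,M)$, the search is (1.2), and

$$
R=1+\Lambda/M .
$$

If $s=-\dot f(t^j)\ge0$, the curvature bounds give $0\le-\dot f(t^{j+1})\le Rs$. Thus (2.1) and Assumption 2.1 hold, and the constant in Theorem 2.2 depends only on $\Lambda$ and $M$.

Multiplying $F$, $\Lambda$ and $M$ by a common positive number leaves the iterates unchanged. The requirement in Lemma 3.2 that $M$ be large is therefore no restriction.

By Property 3.1, there is a constant $C_2$ such that the hypothesis of Lemma 3.2(a) holds in a block of parameter $\eta$ whenever

$$
R^{J_k}\eta^2\ge C_2. \tag{4.1}
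$$

For the entry steps, it suffices that (4.1) hold with $\eta=\bar\eta$.

### 4.1. Admissible growth of the number of sub-iterations

**Theorem 4.1.** *Let $n\ge2$ and $\Lambda,M>0$, and let $(J_k)$ be nondecreasing. Algorithm 1 with the search (1.2) satisfies $\liminf\|g_k\|=0$ for every $F\in\mathcal F(\Lambda,M)$ and every $x_0$ with bounded level set if and only if*

$$
\sum_kR^{-3J_k/2}=\infty .
$$

*Proof.* Sufficiency follows from Theorem 2.2.

Suppose that the series converges. Take $K$ large, so that in particular $R^{J_K}\bar\eta^2\ge C_2$. We build an infinite spiral whose entry steps are iterations $K$ and $K+1$. Starting from $\eta_0=\bar\eta$, put $\eta_{i+1}=\eta_i/2$ if the last step $k$ of block $i$ satisfies $R^{J_k}\eta_i^2\ge4C_2$. Otherwise put $\eta_{i+1}=\eta_i$. Since $(J_k)$ is nondecreasing, (4.1) holds at every step.

The parameters of the blocks that are followed by a halving add up to at most $2\bar\eta$. Any other block has at least $\eta_i^{-2}$ steps, each with $R^{-3J_k/2}\ge(4C_2)^{-3/2}\eta_i^3$. Hence

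$$
\sum_i\eta_i\le2\bar\eta+(4C_2)^{3/2}\sum_{k\ge K}R^{-3J_k/2}\le1
$$

for large $K$, as a spiral requires. Lemma 3.2(a) and Property 3.1 give a coercive criterion on which the gradients stay bounded away from zero. □

**Corollary 1.** *Let $n\ge2$. For criteria with an $L$-Lipschitz gradient and bounded level sets, use (1.2) with $M=L$ and $J_k=1+\lfloor c\log_2(k+1)\rfloor$, where $c\ge0$. Then $\liminf\|g_k\|=0$ is guaranteed if and only if $c\le2/3$.*

*Proof.* The class is $\mathcal F(L,L)$, so $R=2$. □

### 4.2. Worst-case complexity for fixed $J$

Let $\mathcal N(J,\Delta,\epsilon)$ be the supremum of the first index $k$ with $\|g_k\|<\epsilon$, when $J_k=J$ for all $k$. The supremum is over all $F\in\mathcal F(\Lambda,M)$ and all $x_0$ with bounded level set and $F(x_0)-\min F\le\Delta$.

**Theorem 4.2.** *Let $n\ge3$. There are constants $c,C>0$, depending only on $\Lambda$ and $M$, such that for all $J\ge1$ and $\Delta/\epsilon^2\ge C$,*

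$$
c\,R^{3J/2}\frac{\Delta}{\epsilon^2}\le\mathcal N(J,\Delta,\epsilon)\le C\,R^{3J/2}\frac{\Delta}{\epsilon^2}.
$$

*Proof.* The upper bound follows from Theorem 2.2.

The transformation $F\mapsto a^2F(\cdot/a)$ preserves the class and rescales the iterates. It multiplies gradients by $a$ and gaps by $a^2$. It is thus enough to find, for each integer $m\ge1$, a run with gap $O(m)$ whose gradient norms exceed a positive constant during at least $cmR^{3J/2}$ iterations.

Let $\eta$ be the smallest power of two that satisfies (4.1). Then $\eta\asymp R^{-J/2}$.

• *Case $\eta>\bar\eta$.* Here $J$ is bounded. Take the Huber function, equal to $M\|x\|^2/2$ for $\|x\|\le1/M$ and to $\|x\|-1/(2M)$ elsewhere, and start at radius $m+1/M$. Until the radius reaches $1/M$, the gradient is a constant unit vector and each iteration advances by $J/M$. This run suffices.

• *Case $\eta\le\bar\eta$.* Take the finite spiral whose parameters are halved from $\bar\eta$ down to $\eta$, stay equal to $\eta$ for $1/(2\eta)$ blocks, and are doubled back to $\bar\eta$. Their sum is at most $1/2+4\bar\eta\le1$. The spiral has at least $\eta^{-3}/2\asymp R^{3J/2}$ steps. We stack $m$ copies of it in parallel planes.

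Let $\hat z$ be a unit normal to the plane of the spiral. At its last point, let $u$ be the forward tangent and $v$ the inward unit normal to the circle. The gradient $g$ there lies in the plane and satisfies $g^Tv=2G_*$. Add two steps, each lowering the value by $1$:

1. move by $u$, and prescribe the gradient $g'=G_*(v-\hat z)$;
2. move by $\hat z-v$, and prescribe the gradient $g''=G_*v$.

We have $g'^T(g'-g)=g''^T(g''-g')=0$, so (1.3) gives the directions $-g'$ and $-g''$. The final slopes of the two steps are $0$ and $G_*/\sqrt2$, and consecutive directions have nonnegative inner products.

The path is now at height $1$, with a horizontal gradient of norm $G_*$ and the steepest descent direction. This is the initial state of the entry steps, up to a rigid motion that preserves $\hat z$. We can therefore attach the next copy, with its values lowered by the total drop $D$ of one copy. Note that $D=O(1)$.

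Repeating this $m$ times gives a skeleton with an absolute constant. Conditions (S1) and (S2) have been checked.

- For (S3), the first added segment lies outside the spiral. The second meets the two planes at $45^\circ$, once outside a spiral and once at the initial point of the next copy. Both stay at a distance bounded below from all nonadjacent segments.
- For (S4), the added vertices are at a distance bounded below from all others. Vertices in planes $i\ne i'$ are at distance at least $|i-i'|$, their values differ by $O(|i-i'|)$, and their gradients are bounded.
- Condition (S5) holds with $w=-D\hat z$.

We take $C_0$ and $C_2$ large enough from the outset to cover these skeletons. The path lies in a ball of radius $O(m)$, and its gradient norms are bounded below. Lemma 3.2(a), with $K=0$, gives the required run. □

## 5. The logarithmic barrier case

Let $\mathcal C\ne\emptyset$ be defined by finitely many affine inequalities $l_i(x)>0$. Let $B=-\sum_i\beta_i\log l_i$ with $\beta_i>0$, let $\mu>0$, and let $P\in\mathcal F(\Lambda,M)$.

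### 5.1. Properties of the tangent majorant

Along a search line, let $B_1(t)$ collect the terms of $B$ whose argument increases with $t$, and $B_2(t)$ those whose argument decreases. By [4, Th. 4.1], the function (1.1) majorizes $f$ on $[0,\bar t)$ when

$$
m^j=M+2\mu\int_0^1\xi\,\ddot B_1(\xi t^j)\,d\xi,\qquad
\gamma^j=\frac{\mu\int_0^1\xi\,\ddot B_2(\xi t^j)\,d\xi}{(\bar t-t^j)\int_0^1\xi\,(\bar t-\xi t^j)^{-2}\,d\xi}. \tag{5.1}
$$

We take $\gamma^j=0$ if $\bar t=\infty$. These are the coefficients of [4, Properties 4.1 and 4.2], rewritten with the identity $\phi(0)-\phi(t)+t\dot\phi(t)=\int_0^tr\ddot\phi(r)\,dr$.

If $\|\nabla^2B\|\le\Gamma$ on the part $[0,t^j]$ of the line, then (5.1) gives

$$
M\le m^j\le M+\mu\Gamma,\qquad0\le\gamma^j\le\mu\Gamma\,\frac{\bar t^{\,2}}{\bar t-t^j}. \tag{5.2}
$$

The equation $\dot h^j(t^{j+1})=0$ can be written as

$$
t^{j+1}=t^j-\dot f(t^j)/\omega,\qquad\omega=m^j+\frac{\gamma^j}{\bar t-t^{j+1}}. \tag{5.3}
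$$

### 5.2. Admissible growth of the number of sub-iterations

**Theorem 5.1.** *Fix $n\ge2$, a logarithmic barrier $B$ and $\mu>0$. Run Algorithm 1 on $P+\mu B$ with the majorant (5.1). For any sequence $(J_k)$, the following statements are equivalent.*

1. *For all $\Lambda,M>0$, all $P\in\mathcal F(\Lambda,M)$ and all $x_0\in\mathcal C$ with bounded level set, $\liminf\|g_k\|=0$.*
2. *For every $\rho\in(0,1)$, $\ \sum_k\rho^{J_k}=\infty$.*

*If statement 2 fails, there is such a problem on which the iterates converge to a nonstationary point of $\mathcal C$.*

*Proof.* A bounded level set is a compact subset of $\mathcal C$, and so is its convex hull. Assumption 1.1 follows. Assumption 1.2 follows from (5.2), since $\bar t/(\bar t-t^j)$ is bounded for points of the level set. By Theorem 2.1, statement 2 implies statement 1.

Suppose now that $\sum_k\rho^{J_k}<\infty$ for some $\rho\in(0,1)$. Define $R>1$ by $(1+R)/2=1/\rho$.

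• *Choice of the constants.* Choose a closed ball $\mathcal B$ such that the concentric ball with five times its radius lies in $\mathcal C$. Let $\Gamma$ bound $\|\nabla^2B\|$ on $\mathcal B$.

Apply a fixed contraction $x\mapsto x_c+ax$ to all arcs, where $x_c$ is the centre of $\mathcal B$. Multiply their values by $a$ and keep their gradients. For small $a$, all points within distance $2\ell_k$ of $S_k$ lie in $\mathcal B$. Property 3.1 remains true with a larger constant $C_0$.

Take $M\ge5\mu\Gamma$ large enough for Lemma 3.2. Since $\omega\ge M$ in (5.3), the sub-iterations considered in Lemma 3.2(b) start and end in $\mathcal B$. They therefore satisfy $t^j,t^{j+1}\le\bar t/2$, and (5.2) gives

$$
M\le\omega\le M+5\mu\Gamma\le2M .
$$

By (5.1) and the strict convexity of $h^j$, $\omega$ depends continuously on the origin of the search, on $t^j$ and on $\dot f(t^j)$. It depends on $P$ only through this slope and the number $M$. The search is thus of the form required in Lemma 3.2(b).

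• *Choice of the arc.* By Property 3.1, the remaining hypothesis of that lemma holds for a step of size $s_k$ if $s_k\ge C_3\rho^{J_k}$, for a suitable constant $C_3$. Let the entry steps be iterations $K$ and $K+1$. For $k\ge K+2$, put

$$
s_k=\max\Big\{\bar\eta\,2^{K+2-k},\ C_3\sup_{i\ge K+2}2^{-|k-i|}\rho^{J_i}\Big\}.
$$

Consecutive ratios lie in $[1/2,2]$, and $\sum s_k\le2\bar\eta+3C_3\sum_{i\ge K}\rho^{J_i}$. For large $K$, these sizes define an arc, and the hypothesis also holds for the entry steps. Lemma 3.2(b) provides a coercive function $\widetilde F\in\mathcal F((R-1)M,M)$ and a starting point from which the iterates follow this arc.

• *Choice of $P$.* In each term of $B$, replace $-\log s$ for $s\le s_0$ by its tangent line at $s_0$. For small $s_0>0$, this gives a convex function $\widetilde B$ with a Lipschitz gradient on $\mathbb R^n$, such that $\widetilde B\le B$ on $\mathcal C$ and $\widetilde B=B$ near $\mathcal B$.

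Put $P=\widetilde F-\mu\widetilde B$. Then $P\in\mathcal F(\Lambda,M)$ for some $\Lambda$. The criterion $P+\mu B$ is at least $\widetilde F$, so its level sets are bounded. It equals $\widetilde F$ near $\mathcal B$, so Algorithm 1 follows the arc. The arc has finite length and its gradient norms are bounded below. The iterates therefore converge to a nonstationary point of $\mathcal B$. □

**Remark 1.** For nondecreasing $(J_k)$, statement 2 is equivalent to $\liminf J_k/\log k=0$. Indeed, if $\sum\rho^{J_k}$ converges, monotonicity gives $k\rho^{J_k}\to0$. Conversely, if $J_k\ge c\log k$ for large $k$ with $c>0$, the series converges for small $\rho$.

## 6. Conclusion

For the Liu–Storey method on nonconvex criteria, an exponential dependence on the number of MM sub-iterations cannot be avoided. With the constant quadratic majorant, the exact factor is $(1+\Lambda/M)^{3J/2}$ in dimension at least three. In dimension at least two, the same exponent decides which nondecreasing sequences $J_k$ preserve convergence. When $\Lambda=M$, the critical growth is $\frac23\log_2k$. With the barrier majorant of [4], a nondecreasing sequence is safe for all smooth parts considered here exactly when $\liminf J_k/\log k=0$.

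These are worst-case results. The criteria we construct have Lipschitz gradients but are not twice differentiable, and their trajectories use the sign change in Algorithm 1. We have not determined the sharp exponent for smoother criteria, or for majorants that allow overshoot.

## References

[1] Azagra, D., Le Gruyer, E., Mudarra, C., 2018. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. Journal of Functional Analysis 274, 3003–3032.

[2] Chan–Renous-Legoubin, R., Royer, C. W., 2022. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. EURO Journal on Computational Optimization 10, 100044.

[3] Chen, X., Sun, J., 2002. Global convergence of a two-parameter family of conjugate gradient methods without line search. Journal of Computational and Applied Mathematics 146, 37–45.

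[4] Chouzenoux, E., Moussaoui, S., Idier, J. A new line search method for barrier functions optimization with strong convergence properties. Technical report, IRCCyN, Nantes.

[5] Das Gupta, S., Freund, R. M., Sun, X. A., Taylor, A., 2023. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.

[6] Diao, R., 2026. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686.

[7] Labat, C., Idier, J., 2008. Convergence of conjugate gradient methods with a closed-form stepsize formula. Journal of Optimization Theory and Applications 136 (1), 43–60.

[8] Liu, Y., Storey, C., 1991. Efficient generalized conjugate gradient algorithms, part 1: theory. Journal of Optimization Theory and Applications 69, 129–137.

[9] Powell, M. J. D., 1984. Nonconvex minimization calculations and the conjugate gradient method. In: Numerical Analysis, Lecture Notes in Mathematics 1066. Springer, 122–141.

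[10] Sun, J., Zhang, J., 2001. Global convergence of conjugate gradient methods without line search. Annals of Operations Research 103, 161–173.

[11] Taylor, A. B., Hendrickx, J. M., Glineur, F., 2017. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming 161, 307–345.

[12] Thompson, J. R., 1977. Examples of non-convergence of conjugate descent algorithms with exact line-searches. Mathematical Programming 12, 356–360.
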